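\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EU}{\mathsf{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ih}{\widehat{\mathrm{I}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\Large\bf Estimating the index of increase when the deterministic and random errors cancel}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.} The index of increase of a function observed with noise can be estimated from group averages. Averaging hides some of the variation of the function, and noise adds to it. We ask whether the two errors can be made to cancel. They can when the derivative fluctuates like a fractional Brownian motion of index $\gamma\in(0,1)$. Both errors are then proportional to the local time of the derivative at zero, and an explicit number of groups, the same for all paths, removes them together. The known rate $n^{-\gamma/(3+2\gamma)}$ improves to $n^{-(1+3\gamma)/(6+4\gamma)}$, and under normal errors no estimator is faster. We determine which numbers of groups attain this rate, find the limit distribution, and construct confidence intervals that require no knowledge of the parameters.

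\medskip
{\it Key words and phrases:} index of increase, total variation, grouping, measurement errors, local time, optimal rate.

\medskip
{\it 2020 MSC:} Primary: 62G05, 62G20; Secondary: 60F05, 60G22, 62G15.
\end{quote}

\section{Introduction}

How much of the movement of a function is upward? The index of increase of Davydov and Zitikis (2017) answers by dividing the upward variation by the total variation. Variation is hard to measure from data, as is well known to those who track animals and vehicles. Infrequent sampling makes a path look shorter than it is, whereas measurement errors make it look longer (e.g., Ranacher et al., 2016; Noonan et al., 2019; and references therein).

Chen et al.\ (2018) estimate the index by splitting $n$ noisy observations into $M$ groups and using the increments of the group averages. For a function with a $\gamma$-H\"older derivative, they bound the deterministic error by $M^{-\gamma}$ and the random error by $(M^3/n)^{1/2}$. Equating the bounds gives the rate $n^{-\gamma/(3+2\gamma)}$. They leave the limit distribution aside and use the bootstrap. Gribkova and Zitikis (2018) go on to study the index under random inputs.

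The simulations of Chen et al.\ (2018) suggest more than these bounds. As the grouping varies, the estimator crosses the true index. The authors use the crossing as a visual benchmark, noting that it cannot be drawn when the index is unknown. This raises our question. Is there a number of groups, computable from the data, at which the two errors cancel, and how accurate is the estimator there?

We answer it for rough random functions, including the integrated Brownian motion behind cubic smoothing splines (Wahba, 1978). Table \ref{tab} shows the gain. An unusual feature is that the second and third rows use numbers of groups of the same order, $n^{1/(3+2\gamma)}$. The constant in front of this power decides the rate of convergence.

\begin{table}[h!]\small\centering
\begin{tabular}{l|cccc}
\hline\hline
& General $\gamma$ & $\gamma=1/4$ & $\gamma=1/2$ & $\gamma=3/4$\\ \hline
Bound of Chen et al.\ (2018) & $\gamma/(3+2\gamma)$ & $1/14$ & $1/8$ & $1/6$\\
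Any other constant & $2\gamma/(3+2\gamma)$ & $1/7$ & $1/4$ & $1/3$\\
Exact balance (optimal) & $(1+3\gamma)/(6+4\gamma)$ & $1/4$ & $5/16$ & $13/36$\\ \hline
\end{tabular}
\caption{Exponents $p$ in the rate $n^{-p}$.}\label{tab}
\end{table}

Several lines of research are related. In the worst case over a smoothness class, the $L_1$ norm of a regression function can be estimated only logarithmically faster than the function itself (Lepski et al., 1999; Han et al., 2020). Our polynomial gains concern typical functions. Occupation functionals of a process observed directly and without noise have been studied by Ngo and Ogawa (2011) and Altmeyer (2021), among others. For fractional Brownian motion, Hu et al.\ (2014) and Jaramillo et al.\ (2023) prove limit theorems in which the local time acts as a variance. In our problem the process is never observed: we see its integral, with errors.

The closest precedent that we know is Jacod and Rosenbaum (2015). For smooth functionals of volatility, they find a border effect and two biases of opposite signs, which they estimate and subtract. Their test functions have three derivatives, whereas the leading error here comes entirely from the corner of $x\mapsto|x|$. Our rule is also akin to the idea of Louis (1984) that a collection of estimates should have the same spread as the quantities being estimated.

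The paper is organized as follows. Section \ref{s2} defines the estimator and locates the source of its error. Section \ref{s3} introduces the random functions. In Section \ref{s4} we find the exact balance, and in Section \ref{s5} we prove its optimality. Section \ref{s6} gives the limit distribution and confidence intervals. Section \ref{s7} concludes.

\section{The index and its grouped estimator}\label{s2}

Let $h$ be non-constant and continuously differentiable on $[0,1]$, and let $\lambda$ denote the Lebesgue measure. With $V=\int_0^1|h'|\dd\lambda$ and $S=h(1)-h(0)$, the index of increase is
\[
\I=\I(h)=\frac1V\int_0^1(h')_+\dd\lambda=\frac12+\frac{S}{2V}.
\]
We observe $Y_i=h(t_i)+\varepsilon_i$ at $t_i=(i-1)/(n-1)$, $i=1,\dots,n$. The errors are i.i.d.\ with mean $0$, variance $\sigma^2>0$ and finite fourth moment. Throughout, $c$ and $C$ are positive constants that may change from line to line.

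Given $M\ge4$, put $N=\lfloor n/M\rfloor$. Let $\widetilde Y_j$ be the average of the $Y_i$ with $(j-1)N<i\le jN$, and let $\Delta_j=\widetilde Y_{j+1}-\widetilde Y_j$. Define
\[
\widehat V=\sum_{j=1}^{M-1}w_j|\Delta_j|,\qquad
\Ih=\frac1{\widehat V}\sum_{j=1}^{M-1}w_j(\Delta_j)_+,
\]
where $w_1=w_{M-1}=3/2$ and $w_j=1$ otherwise. With unit weights, this is the estimator of Chen et al.\ (2018). The end weights account for the two half-groups that the increments do not cover. We call a sequence $M=M_n$ \emph{admissible} if $M\to\infty$ and $M^3/n\to0$.

We first note that, for most functions, the error is at most the square of the known bound.

\begin{proposition}\label{p1}
Let $h'$ be $\gamma$-H\"older continuous for some $\gamma\in(0,1]$, and let $\lambda\{|h'|\le x\}\le Cx$ for all $x>0$. Then $\Ih-\I=O_\PP(M^{-2\gamma}+M^3/n)$ for every admissible $M$.
\end{proposition}

The second assumption is a margin condition in the sense of Mammen and Tsybakov (1999). Whatever $h$ is, the condition holds for $h(t)+at$ for almost every slope $a$. This follows from the Hardy--Littlewood maximal inequality, applied to the distribution of $h'$ under $\lambda$.

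The proof rests on a decomposition used throughout the paper. Put
\[
X=h',\quad b=1/M,\quad \tau^2=2\sigma^2M^3/n,\quad \delta=b^\gamma+\tau,\quad s_j=(j-1/2)b.
\]
Let $U_1,\dots,U_4$ be independent and uniform on $[-1/2,1/2]$, and let $\EU$ denote averaging over them alone. For i.i.d.\ standard normal $Z_j$, define
\begin{align*}
D_j&=\EU X\big(b(j+U_1+U_2)\big)+\tau(Z_{j+1}-Z_j)/\sqrt2,\\
e_j&=\EU h(s_j+bU_1)-h(s_j)+b\tau Z_j/\sqrt2,\\
R_j&=\operatorname{osc}\big(X;[(j-1)b,(j+1)b]\big)+\tau(|Z_j|+|Z_{j+1}|),\\
\xi_j&=b|D_j|-\int_{s_j}^{s_{j+1}}|X|\dd\lambda-e_{j+1}\sgn X(s_{j+1})+e_j\sgn X(s_j),
\end{align*}
where osc is the maximum minus the minimum. Finally, let $\Xi=\sum_{j=1}^{M-1}\xi_j$.

\begin{lemma}\label{l1}
For $4\le M\le n^{1/3}$, the $Z_j$ can be constructed from the errors and independent randomization so that, for every $h$,
\begin{equation}\label{couple}
\E\sum_{j=1}^{M-1}|M\Delta_j-D_j|\le C(1+\|X\|_\infty)M^3/n.
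\end{equation}
Furthermore,
\begin{equation}\label{local}
|\xi_j|\le3bR_j\mathbf 1\{|X(jb)|\le R_j\}.
\end{equation}
If $M$ is admissible, $R_1+R_{M-1}=O_\PP(\delta)$ and $\Xi=o_\PP(1)$, then $\widehat V=V+o_\PP(1)$ and
\begin{equation}\label{reduce}
\Ih-\I=\frac{1/2-\I}{\widehat V}\,\Xi+O_\PP(b\delta).
\end{equation}
\end{lemma}

\begin{proof}
For $i\le MN$, the point $t_i$ is within $O(M/n)$ of every point of $[(i-1)/(MN),i/(MN)]$. Hence the average of $h(t_i)$ over group $j$ is $\EU h(s_j+bU_1)+O(\|X\|_\infty M/n)$. The Wasserstein distance between a standardized sum of $N$ errors and the standard normal law is at most $\E|\varepsilon_1|^3/(\sigma^3\sqrt N)$ (Goldstein, 2010). We can therefore couple the average error in group $j$ with $\sigma(M/n)^{1/2}Z_j=b\tau Z_j/\sqrt2$ at $L_1$ distance $O(M/n)$. Taking differences gives (\ref{couple}).

Next, we have
\begin{equation}\label{tele}
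bD_j-\int_{s_j}^{s_{j+1}}X\dd\lambda=e_{j+1}-e_j.
\end{equation}
Also $|e_j|,|e_{j+1}|\le bR_j$, and $|D_j-X(t)|\le R_j$ when $|t-jb|\le b$. Thus $|\xi_j|\le3bR_j$. If $|X(jb)|>R_j$, then $D_j$ and the values of $X$ on $[s_j,s_{j+1}]$ have a common sign, and $\xi_j=0$ by (\ref{tele}). This proves (\ref{local}).

The terms $bD_1/2$ and $b|D_1|/2$ are within $bR_1$ of the integrals of $X$ and $|X|$ over $[0,s_1]$, and similarly at the right end. Put $\widehat S=\sum w_j\Delta_j$. Summing over $j$ and using (\ref{couple}), we get $\widehat V-V=\Xi+O_\PP(b\delta)$ and $\widehat S-S=O_\PP(b\delta)$. Equation (\ref{reduce}) now follows from the identity $\widehat V(\Ih-\I)=(1/2-\I)(\widehat V-V)+(\widehat S-S)/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
We have $\E R_j^3\le C\delta^3$. For any $t\in[s_j,s_{j+1}]$, the indicator in (\ref{local}) is at most $\min\{1,4R_j^2/X(t)^2\}$. Consequently,
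\[
\E|\Xi|\le C\delta\int_0^1\min\{1,\delta^2/X^2\}\dd\lambda
=C\delta\int_0^1\lambda\{|X|<\delta/\sqrt y\}\dd y\le C\delta^2.
\]
Since $b\le\delta$, equation (\ref{reduce}) finishes the proof.
\end{proof}

\section{Random functions and their local time}\label{s3}

To go from bounds to cancellation, we need to say how $h'$ fluctuates. Fix $\gamma\in(0,1)$ and $\kappa>0$. Let $B$ be the fractional Brownian motion, that is, the continuous centred Gaussian process with $B(0)=0$ and $\E(B(t)-B(s))^2=|t-s|^{2\gamma}$. Let $\Q$ be the $\sigma$-finite law of $a+\kappa B$ on $C[0,1]$ when $a$ is distributed according to the Lebesgue measure on $\mathbb R$. From now on we assume the following condition.

\begin{quote}
(R) The function $h$ is random and independent of the errors, $h(0)$ is a constant, and the law of $h'$ is absolutely continuous with respect to $\Q$.
\end{quote}

By the Cameron--Martin theorem, (R) holds for
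\[
h(t)=h_0(t)+\zeta t+\kappa\int_0^tB\,\dd\lambda,
\]
where $h_0\in C^3[0,1]$ is any trend and $\zeta$ is independent of $B$ and has a density. By Girsanov's theorem, it holds with $\gamma=1/2$ when $h'$ is a stationary Ornstein--Uhlenbeck process. The target is always the index of the realized function, and probabilities refer to both $h$ and the errors.

Dividing the data by $\kappa$, we take $\kappa=1$ in all proofs. We write $\Q[F]$ for the integral of $F$ over $a$ and all other randomness, and $\|F\|^2=\Q[F^2]$. By absolute continuity, a sequence that is bounded in $L_1(\Q)$ or $L_2(\Q)$ is $O_\PP(1)$, and one that tends to zero there is $o_\PP(1)$. By self-similarity, the $R_j/\delta$ have bounded moments of all orders under the law of $B$ and the $Z_j$.

The local time of $X=h'$ at zero, over an interval $J$, is
\[
L_J=\lim_{x\downarrow0}\frac1{2x}\lambda\{t\in J:|X(t)|\le x\},\qquad L=L_{[0,1]}.
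\]
The limit exists $\Q$-almost everywhere. As a function of $a$, it is the square-integrable density of the occupation measure of $-B$ on $J$ (Geman and Horowitz, 1980). Hence, by Fubini's and Plancherel's theorems,
\begin{equation}\label{lt}
\Q[L_J]=\lambda(J),\qquad \|L_J\|^2=\int_J\int_J\frac{\dd s\,\dd t}{\sqrt{2\pi}\,|s-t|^\gamma}.
\end{equation}

We also need a standard separation of scales. Take a smooth, even, non-negative and positive definite function $\chi$ supported in $[-1,1]$, normalized so that
\[
2\int_0^\infty\big(\chi(0)-\chi(t/s)\big)s^{2\gamma-1}\dd s=|t|^{2\gamma}.
\]
For $K>0$, let $H_K$ and $W_K$ be independent centred Gaussian processes. The first is stationary with covariance $\rho_K(t)=\int_0^K\chi(t/s)s^{2\gamma-1}\dd s$, which vanishes for $|t|\ge K$. The second is smooth and has stationary increments, with $\E W_K(t)^2=2\int_K^\infty(\chi(0)-\chi(t/s))s^{2\gamma-1}\dd s$. Then $W_K+H_K$ has the increments of $B$.

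Let $\mathcal N$ be the event that $h$ is not monotonic.

\begin{lemma}\label{l2}
The events $\mathcal N$, $\{X\text{ has a zero}\}$ and $\{L>0\}$ coincide almost surely.
\end{lemma}

\begin{proof}
For each path of $B$, the first two events differ for at most two values of $a$. If $X$ has no zero, then $L=0$. For the converse we may take $X=\zeta+W_1+H_1$ with an independent standard normal $\zeta$, since this law is equivalent to $\Q$. Write $H_1=\sum_{i\ge0}F_i$ with independent layers. Here $F_0$ is smooth and stationary with covariance $\rho_1-\rho_{1/2}$, and $F_i$ is distributed as $2^{-i\gamma}F_0(2^i\cdot)$. Put $X_k=\zeta+W_1+\sum_{i<k}F_i$, and let $\mathcal F_k$ be generated by these summands.

For a chain $J_1\supset J_2\supset\cdots$ of closed dyadic intervals with $\lambda(J_k)=2^{-k}$, put
\[
O_k=2^{k\gamma}\Big(2^{-k}\sup_{J_k}|X_k'|+\sup_{J_k}|X-X_k|\Big).
\]
Bound $O_k$ by the triangle inequality. The contribution of $F_i$ has sub-Gaussian norm at most $C2^{-(k-i)(1-\gamma)}$ when $i<k$, and at most $C2^{-(i-k)\gamma}\sqrt{1+i-k}$ when $i\ge k$. Thus $\sum_{k\le m}O_k\le C\|W_1'\|_\infty+\sum_i\Theta_i$, where the $\Theta_i$ are independent with sub-Gaussian norms at most $C2^{-c(i-m)_+}$. It follows that $\E\exp\sum_i\Theta_i\le e^{Cm}$.

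There are $2^m$ chains of length $m$. By the Borel--Cantelli lemma, there is a constant $A$ such that, almost surely, $\sum_{k\le m}O_k\le Am$ for all chains and all large $m$. If $X$ has a zero, we apply this to a chain shrinking to that zero. We find that infinitely many of the events
\[
E_k=\Big\{\sup_J|X_k|\le2A2^{-k\gamma}\text{ for some dyadic $J$ of length }2^{-k}\Big\}\in\mathcal F_k
\]
occur.

On $E_k$, condition on $\mathcal F_k$ and rescale such a $J$ to $[0,1]$. Then $2^{k\gamma}X$ becomes, in law, $f+H_1$ with a fixed $f$, $|f|\le2A$. For $x\le1$, the variables $(2x)^{-1}\lambda\{|f+H_1|\le x\}$ have means at least $c$. Their second moments are at most $C$, because the density of $(H_1(s),H_1(t))$ is at most $C|s-t|^{-\gamma}$. The Paley--Zygmund inequality and Fatou's lemma give $\PP(L>0\mid\mathcal F_k)\ge c$ on $E_k$. By L\'evy's zero--one law, $L>0$ almost surely when infinitely many $E_k$ occur.
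\end{proof}

\section{Exact balance}\label{s4}

Put $\bar\phi(k)=\EU|k+U_1+\dots+U_4|^{2\gamma}$ and
\[
v_\gamma=\frac{\bar\phi(0)}2=\frac{2^{2\gamma+4}-4}{(2\gamma+1)(2\gamma+2)(2\gamma+3)(2\gamma+4)}.
\]
Informally, noise adds $\tau^2$ to the variance of the slopes $M\Delta_j$, and averaging takes $v_\gamma\kappa^2M^{-2\gamma}$ away. The net amount and its root are
\[
\beta=\frac{2\sigma^2M^3}{n}-\frac{v_\gamma\kappa^2}{M^{2\gamma}},\qquad
M_*=\Big(\frac{v_\gamma\kappa^2n}{2\sigma^2}\Big)^{1/(3+2\gamma)}.
\]
We write $r_n=n^{-(1+3\gamma)/(6+4\gamma)}$, which is of the order $M_*^{-(1+3\gamma)/2}$.

\begin{theorem}\label{t1}
Assume (R). For every admissible $M$,
\begin{equation}\label{main}
\Ih-\I=\frac{1/2-\I}{V}\,L\beta+o_\PP(|\beta|)+O_\PP\big(M^{-(1+3\gamma)/2}\big).
\end{equation}
If $\PP(\mathcal N)>0$, then $\Ih-\I=O_\PP(r_n)$ if and only if $M=M_*+O(M_*^{(1+\gamma)/2})$.
\end{theorem}

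Thus too many groups pull the estimator toward $1/2$, and too few push it away. The size of the effect depends on the path, but the point at which it changes sign does not.

For example, $v_{1/2}=7/30$, so that $M_*=(7\kappa^2n/(60\sigma^2))^{1/4}$ when $\gamma=1/2$. With $\kappa=\sigma$ and one observation per second for a day, this gives $10$ groups, whereas $\lfloor n^{1/4}\rfloor=17$. As $n$ grows, the first rule has error of order $n^{-5/16}$ and the second has error of order $n^{-1/4}$.

\subsection{Two lemmas}

The integral of $\Xi^2$ over the slope $a$ can be computed almost exactly. Put
\[
r=b^{(1+3\gamma)/2},\qquad d=b\delta\sqrt{\log M},\qquad J=[s_1,s_M].
\]
Since $\delta^2\le C(b^{2\gamma}+|\beta|)$ and $\gamma<1$, we have $d=o(r+|\beta|)$.

Write $X=a+\bar X$, where $\bar X$ is any centred Gaussian process with the increments of $B$ and $\E\bar X(0)^2\le C$. By translation invariance of the Lebesgue measure, $X$ has law $\Q$. Let $\nu$ be the measure with mass $b$ at each point $D_j-a$, minus the occupation measure of $\bar X$ on $J$. It has total mass zero and does not depend on $a$. We also allow a second such model $(\bar X^\dagger,Z^\dagger)$ with the same $a$, which may depend on the first or equal it.

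\begin{lemma}\label{l3}
There are $\widetilde\Xi$ and $\widetilde\Xi^\dagger$, equal when the models are equal, such that $\|\Xi-\widetilde\Xi\|+\|\Xi^\dagger-\widetilde\Xi^\dagger\|=O(d)$ and
\begin{align*}
\Q[\widetilde\Xi\,\widetilde\Xi^\dagger]&=\frac13\E\iint|x-y|^3\nu(\dd x)\nu^\dagger(\dd y)+O(d^2),\\
\Q[\widetilde\Xi L_J]&=\E\int_J\int|x-\bar X(t)|\,\nu(\dd x)\dd t.
\end{align*}
\end{lemma}

\begin{proof}
Let $T$ be the largest of $\|\bar X\|_\infty$ and the $|D_j-a|$ over both models. Then $\E T^2\le C\log M$. Define $\widetilde\Xi=\mathbf 1\{|a|\le T\}\int|x+a|\nu(\dd x)$, and likewise $\widetilde\Xi^\dagger$. When $|a|>T$, we have $\Xi=0$ by (\ref{tele}). When $|a|\le T$, we have $|\Xi-\widetilde\Xi|\le|e_1|+|e_M|$. The Cauchy--Schwarz inequality gives the first claim.

For $x,y\in[-T,T]$,
\[
\int_{-T}^T|x+a||y+a|\dd a=\frac23T^3+2Txy+\frac13|x-y|^3.
\]
Integrate this against $\nu\otimes\nu^\dagger$. The first term disappears. The second has expectation $O(d^2)$, because $\int x\,\nu(\dd x)=e_M-e_1$. The last claim is the occupation formula.
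\end{proof}

Let $\Psi(y)=\frac23\sqrt{2/\pi}\,y^{3/2}$. For a centred normal variable with variance $y$, the numbers $\Psi(y)$, $\Psi'(y)$ and $\Psi''(y)$ are, respectively, one third of its third absolute moment, its first absolute moment, and its density at zero. Given a function $\phi\ge0$ and an integer $k$, put
\begin{gather*}
A_0=\phi(k+U_1+U_2),\qquad A_1=\EU[\phi(k+U_1+U_2+U_3)\mid U_1],\\
A_2=\EU\phi(k+U_1+\dots+U_4).
\end{gather*}

\begin{lemma}\label{l4}
Let $s\ge1$. Suppose that $\phi\ge cs^{2\gamma}$ and $|\phi^{(i)}|\le Cs^{2\gamma-i}$, $0\le i\le4$, on $[k-2,k+2]$. Then
\[
\EU[\Psi(A_2)-2\Psi(A_1)+\Psi(A_0)]=O(s^{3\gamma-4}),
\]
and $\EU\Psi^{(l)}(A_i)=\Psi^{(l)}(\phi(k))+O(s^{(3-2l)\gamma-2})$ for $l=1,2$ and $i=0,1,2$.
\end{lemma}

\begin{proof}
Multiply all the uniform variables by $u\in[-1,1]$. Each $\EU\Psi^{(l)}(A_i)$ becomes an even function of $u$, equal to $\Psi^{(l)}(\phi(k))$ at $u=0$. By the chain rule, its $p$th derivative is $O(s^{(3-2l)\gamma-p})$ for $p\le4$. This proves the second claim. For $l=0$ and $i=0,1,2$, the second derivatives at $u=0$ are the values at $k$ of
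\[
\tfrac16(\Psi\circ\phi)'',\qquad \tfrac1{12}(\Psi\circ\phi)''+\tfrac16\Psi'(\phi)\phi'',\qquad \tfrac13\Psi'(\phi)\phi''.
\]
They cancel under the weights $1,-2,1$. Taylor's formula of order four gives the first claim.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Take $\phi(t)=|t|^{2\gamma}$ and $\theta=\beta/b^{2\gamma}$, so that $\tau^2=(v_\gamma+\theta)b^{2\gamma}$. For probability measures $\mu,\mu'$ on $[0,1]$, expanding the square gives
\begin{equation}\label{var}
\E\Big(\int\bar X\dd\mu-\int\bar X^\dagger\dd\mu'\Big)^2
=\iint\E\big(\bar X(s)-\bar X^\dagger(t)\big)^2\mu(\dd s)\mu'(\dd t)-\mathcal E(\mu)-\mathcal E(\mu'),
\end{equation}
where $\mathcal E(\mu)=\frac12\iint|s-t|^{2\gamma}\mu(\dd s)\mu(\dd t)$. The averaging measure in $D_j$ has $\mathcal E=v_\gamma b^{2\gamma}$.

Let the two models be equal. Let $k=j-j'$, and let $t,t'$ be independent uniform points of $[s_j,s_{j+1}]$ and $[s_{j'},s_{j'+1}]$. Given these points, and in units of $b^{2\gamma}$, the variances of $X(t)-X(t')$, $D_j-X(t')$ and $D_j-D_{j'}$ are distributed as $A_0$, $A_1+\theta$ and
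\[
A_2^\theta=\begin{cases}0,&k=0,\\ A_2+v_\gamma+3\theta,&|k|=1,\\ A_2+2\theta,&|k|\ge2.\end{cases}
\]
Lemma \ref{l3} and (\ref{lt}) therefore give
\begin{equation}\label{energy}
\|\widetilde\Xi-\beta L_J\|^2=br^2\sum_{j,j'=1}^{M-1}G(j-j',\theta)+O(d^2),
\end{equation}
where
\begin{multline*}
G(k,\theta)=\EU\Big[\Psi(A_2^\theta)-2\Psi(A_1+\theta)+\Psi(A_0)\\
-2\theta\big(\Psi'(A_1+\theta)-\Psi'(A_0)\big)+\theta^2\Psi''(A_0)\Big].
\end{multline*}

Let $k_0=C_0(1+|\theta|)^{1/(2\gamma)}$, with $C_0\ge4$ so large that all $A_i\ge4|\theta|$ when $|k|\ge k_0$. Since $\beta\to0$, we have $k_0=o(M)$. For $|k|<k_0$, bounding each term separately gives
\[
|G(k,\theta)|\le C(1+|\theta|)^{3/2}+C\theta^2(1+|k|)^{-\gamma}\le C(1+\theta^2)(1+|k|)^{-\gamma}.
\]
For $|k|\ge k_0$, we expand in $\theta$:
\begin{multline*}
G(k,\theta)=G(k,0)+2\theta\,\EU[\Psi'(A_2)-2\Psi'(A_1)+\Psi'(A_0)]\\
+\theta^2\,\EU[2\Psi''(A_2)-3\Psi''(A_1)+\Psi''(A_0)]+O(|\theta|^3|k|^{-3\gamma}).
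\end{multline*}
By Lemma \ref{l4} with $s=|k|$, the first three terms are $O(|k|^{3\gamma-4})$, $O(|\theta||k|^{\gamma-2})$ and $O(\theta^2|k|^{-\gamma-2})$. They are summable because $\gamma<1$. Hence
\begin{align*}
\sum_{|k|<M}|G(k,\theta)|&\le C(1+\theta^2)k_0^{1-\gamma}+C\theta^2\sum_{k=1}^Mk^{-\gamma}\min\{1,(k_0/k)^{2\gamma}\}\\
&=O(1)+o(\theta^2M^{1-\gamma}).
\end{align*}
In the last step we used $k_0=o(M)$, and that $k_0$ is bounded when $|\theta|\le1$.

Now $r^2\theta^2M^{1-\gamma}=\beta^2$, and $\|L-L_J\|\to0$ by (\ref{lt}). Equation (\ref{energy}) thus yields
\[
\|\Xi-\beta L\|=O(r)+o(|\beta|).
\]
Together with (\ref{reduce}), this proves (\ref{main}).

For the last claim, write $\beta=v_\gamma M^{-2\gamma}((M/M_*)^{3+2\gamma}-1)$. If $|M/M_*-1|M_*^{(1-\gamma)/2}$ is bounded, then $|\beta|+r=O(r_n)$. If it tends to infinity along a subsequence, then $r+r_n=o(|\beta|)$ along that subsequence. This is seen by treating $M<M_*/2$, $M>2M_*$ and the remaining range separately. The coefficient of $\beta$ in (\ref{main}) is non-zero on $\mathcal N$, by Lemma \ref{l2} and because $S\ne0$ almost surely. Hence the error is not $O_\PP(r_n)$, and Theorem \ref{t1} is proved. \qed

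\medskip
We record that, when $\theta=0$, equation (\ref{energy}) gives
\begin{equation}\label{cgamma}
\frac{\|\Xi\|^2}{r^2}\to c_\gamma:=\sum_{k\in\mathbb Z}G(k,0).
\end{equation}
The series converges locally uniformly in $\gamma$, so $c_\gamma$ is continuous. For example, $c_{1/2}\approx0.255$.

\section{Optimality}\label{s5}

Grouping is a crude device, and one might expect a method that uses the law of $h$, such as the posterior mean of $\I$, to converge faster. It does not.

\begin{theorem}\label{t2}
Assume (R), and let the errors be normal. For any estimators $T_n=T_n(Y_1,\dots,Y_n)$, which may depend on $\sigma$ and on the law of $h$,
\[
\lim_{x\downarrow0}\limsup_{n\to\infty}\PP\big(|T_n-\I|\le xr_n,\ \mathcal N\big)=0.
\]
\end{theorem}

\begin{proof}
By absolute continuity, we may take $h(0)=0$ and $X=\zeta+B$ with an independent standard normal $\zeta$. Let $M=\lceil n^{1/(3+2\gamma)}\rceil$. We first extract from $X$ components about which the data say nothing.

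Fix a smooth $g$ supported in $(-1/2,1/2)$ with $\int g\,\dd\lambda=0$ and $\int|g|\dd\lambda=1$. For $1\le j<M$, put $g_j(t)=b^\gamma g(t/b-j)$ and $f_j(t)=\int_0^tg_j\dd\lambda$. Both are supported in the interior of the cell $C_j=[s_j,s_{j+1}]$, and $|f_j|\le b^{1+\gamma}$. The increments of $B$ have spectral density proportional to $|\omega|^{-1-2\gamma}$. Hence the Gaussian space of $B$ contains variables $\eta_j'$ with $\mathbf{Cov}[B(t),\eta_j']=g_j(t)$ and
\[
\mathbf{Var}\Big[\sum u_j\eta_j'\Big]=c\int|\omega|^{1+2\gamma}|\widehat g(\omega)|^2\Big|\sum u_je^{ij\omega}\Big|^2\dd\omega\le C\sum u_j^2.
\]
The inequality uses the rapid decay of the Fourier transform $\widehat g$ and Parseval's identity on each period.

Put $\eta_j=\eta_j'-\sigma^{-2}\sum_if_j(t_i)\varepsilon_i$. Then $\mathbf{Cov}[Y_i,\eta_j]=0$. The covariance matrix of the $\eta_j$ has bounded operator norm, because $nb^{3+2\gamma}\le1$. By adding an independent normal vector and multiplying by a constant $c_0>0$, we turn the $\eta_j$ into i.i.d.\ standard normal variables $\vartheta_j$. They are uncorrelated with the data and with $X^\circ=X-c_0\sum\vartheta_jg_j$. They are thus independent of the $\sigma$-field $\mathcal G$ generated by the data and $X^\circ$. Given $\mathcal G$, the number $S=\int X^\circ\dd\lambda$ is known, and $V$ is a constant plus the sum of the independent variables
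\[
V_j=\int_{C_j}|X^\circ+c_0\vartheta_jg_j|\dd\lambda.
\]

Fix $A\ge2$. Call a cell \emph{active} if $\int_{C_j}|X^\circ|\dd\lambda\le Ab^{1+\gamma}$, and let $K$ be the number of active cells. In an active cell, $V_j/b^{1+\gamma}$ is within $A$ of $c_0|\vartheta_j|$. So the conditional law of $V_j$ gives mass at most $1-p$, with $p=p(A)>0$, to any interval of length $b^{1+\gamma}$. By the Kolmogorov--Rogozin inequality (Rogozin, 1961), the conditional probability that $V$ falls into a given interval of length $y\ge b^{1+\gamma}$ is at most
\begin{equation}\label{kr}
Cy\big/\big(b^{1+\gamma}\sqrt{pK}\big).
\end{equation}

We next bound $K$ from below. By the definition of $L$, at least $2M^{1-\gamma}(L+o(1))$ cells meet the set $\{|X|\le b^\gamma\}$. Such a cell is active unless $O_j:=b^{-\gamma}\operatorname{osc}(B;C_j)+c_0|\vartheta_j|$ exceeds $A-1$. The variable $\zeta$ has a bounded density and is independent of $(B,\vartheta)$. The expected number of such exceptions is therefore at most
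\[
Cb^\gamma\sum_j\E\big[(1+O_j)\mathbf 1\{O_j>A-1\}\big]\le CM^{1-\gamma}/A.
\]
Thus $\PP(L>l,\ K<lM^{1-\gamma})\le C/(Al)+o(1)$ for each $l>0$.

Finally, let $|S|>l$. The values $v\in(0,1/l)$ with $|1/2+S/(2v)-T_n|\le xr_n$ form a $\mathcal G$-measurable interval of length at most $4xr_n/l^3$. Since $r_n$ is of the order $b^{1+\gamma}M^{(1-\gamma)/2}$, bound (\ref{kr}) shows that the upper limit in the theorem is at most
\[
\frac{Cx}{\sqrt{p}\,l^{7/2}}+\frac C{Al}+\PP\big(\mathcal N,\ \min\{L,|S|,1/V\}\le l\big).
\]
Let $x\downarrow0$, then $A\to\infty$, and then $l\downarrow0$. Lemma \ref{l2} finishes the proof.
\end{proof}

\section{Limit distribution and confidence intervals}\label{s6}

At the exact balance, the limit distribution is a centred normal mixture.

\begin{theorem}\label{t3}
Assume (R), and let $M=M_*+o(M_*^{(1+\gamma)/2})$. Then $c_\gamma>0$ and, jointly with $h$,
\[
M_*^{(1+3\gamma)/2}(\Ih-\I)\stackrel d\longrightarrow\frac{1/2-\I}{V}\sqrt{c_\gamma\kappa^3L}\;Z,
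\]
where $Z$ is standard normal and independent of $h$.
\end{theorem}

\subsection{Choosing $M$ from the data}

Theorem \ref{t3} requires $M_*$ with relative error $o(M_*^{-(1-\gamma)/2})$. The data provide it with relative error $O_\PP(M_*^{-1/2})$, even when $\gamma$, $\kappa$ and $\sigma$ are all unknown. Like Gloter and Hoffmann (2007), we compare quadratic variations at the scale where noise begins to dominate. Let $q_\gamma=4\bar\phi(1)-3\bar\phi(0)-\bar\phi(2)$. The steps are:
\begin{enumerate}
\item Put $\widehat\sigma^2=\sum_{i=2}^n(Y_i-Y_{i-1})^2/(2n-2)$. With the $\Delta_j$ computed from $m$ groups, put
\[
\Gamma(m)=\frac{m^2}{m-3}\sum_{j=1}^{m-3}(\Delta_{j+2}-2\Delta_{j+1}+\Delta_j)^2-\frac{20\widehat\sigma^2m^3}n.
\]
\item Let $m_0$ be the smallest power of two in $[n^{1/6},n^{1/3}]$ such that $\Gamma(m_0)\le\widehat\sigma^2m_0^3/n$.
\item Put
\[
\widehat\gamma=\frac12\log_2\frac{\Gamma(m_0/2)}{\Gamma(m_0)},\qquad
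\widetilde M=m_0\bigg(\frac{v_{\widehat\gamma}\,n\,\Gamma(m_0)}{2q_{\widehat\gamma}\,\widehat\sigma^2m_0^3}\bigg)^{1/(3+2\widehat\gamma)}.
\]
\item With $\ell=\lceil\log\log n\rceil$ and an independent $U$ uniform on $[0,1]$, use $\widehat M=(\ell\lfloor\widetilde M^{1/2}/\ell+U\rfloor)^2$ groups.
\end{enumerate}
If a step is undefined, or $\widehat\gamma\notin(0,1)$, or $\widehat M\notin[4,n]$, any default may be used. The last step is a randomized form of Le Cam's discretization.

Compute $\Ih$, $\widehat V$ and the $\Delta_j$ from $\widehat M$ groups. Let $\widehat K$ count the small increments, namely those with $\Delta_j^2\le2\widehat\sigma^2\widehat M/n$, and define the standard error
\[
\mathrm{se}=\frac{|\Ih-1/2|}{\widehat V}\Big(c_{\widehat\gamma}\,v_{\widehat\gamma}^{-3/2}\,\widehat\sigma^2\widehat K\widehat M/n\Big)^{1/2}.
\]

\begin{theorem}\label{t4}
Assume (R). The conclusion of Theorem \ref{t3} holds with $\widehat M$ groups. If $\PP(\mathcal N)>0$, then, conditionally on $\mathcal N$, the ratio $(\Ih-\I)/\mathrm{se}$ is asymptotically standard normal. Furthermore, $\PP(\Ih\ne\I,\ \mathcal N^c)\to0$.
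\end{theorem}

Hence $\Ih\pm1.96\,\mathrm{se}$ has asymptotic coverage $95\%$ given that $h$ is not monotonic, and its length is of the optimal order $r_n$.

\subsection{Proof of Theorem \ref{t3}}

Here $\beta=o(r)$. Replace $\tau$ by $\tau_*=v_\gamma^{1/2}b^\gamma$ in the definitions of Section \ref{s2}. This changes $\xi_j$ by at most $2b|\tau-\tau_*|(|Z_j|+|Z_{j+1}|)$. By (\ref{local}), it does so only when $|X(jb)|$ is at most the larger of the two versions of $R_j$. So $\Xi$ changes by $O(|\tau-\tau_*|\delta)=O(|\beta|)$ in $L_1(\Q)$, and we may assume that $\theta=0$.

Fix $K\ge4$, write $W=W_K$ and $H=H_K$, and take $\bar X(t)=b^\gamma(W+H)(t/b)$. Extend the $Z_j$ to all integers $j$, and put
\[
x_j=b^{-\gamma}X(jb),\qquad \omega_j=\big(W(j+\cdot)-W(j),\,H(j+\cdot),\,Z_{j+\cdot}\big).
\]
The sequence $\omega_j$ is stationary, and $\xi_j/b^{1+\gamma}$ is a function of $(x_j,\omega_j)$ that depends on neither $j$ nor $n$. We need a law of large numbers of the kind proved by Jeganathan (2004) and Podolskij and Rosenbaum (2017). Integration over $a$ permits a short proof.

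\begin{lemma}\label{l5}
If $\int\E|\Phi(x,\omega_0)|\dd x<\infty$, then
\[
\Q\Big[\Big|b^{1-\gamma}\sum_{j=1}^{M-1}\Phi(x_j,\omega_j)-L\int\E\Phi(x,\omega_0)\dd x\Big|\Big]\to0.
\]
\end{lemma}

\begin{proof}
Both terms have $L_1(\Q)$ norm at most $\int\E|\Phi|\dd x$. By density, it suffices to treat $\Phi(x,\omega_j)=f(x)e^{i\eta_j}$, where $f$ is continuous with compact support and $\eta_j$ is a finite real linear combination of coordinates of $\omega_j$. Both terms then vanish for $|a|>\|\bar X\|_\infty+C$, so it is enough to prove convergence in $L_2(\Q)$. Their Fourier transforms in $a$ are
\[
\widehat f(ub^\gamma)\,b\sum_je^{iu\bar X(jb)+i\eta_j}\qquad\text{and}\qquad \widehat f(0)\,\E e^{i\eta_0}\int_0^1e^{iu\bar X(t)}\dd t.
\]

The stationary Gaussian sequence $\eta_j$ has correlations tending to zero and is thus ergodic. Freeze $\bar X$ on blocks of $p$ consecutive indices, at an $L_2$ cost of $O(|u|(pb)^\gamma)$, and apply the mean ergodic theorem in each block. Letting $M\to\infty$ and then $p\to\infty$, we see that the difference of the transforms tends to zero in mean square for each $u$. It is also bounded.

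To control large $u$, note that the variance of $u(\bar X(jb)-\bar X(kb))+\eta_j-\eta_k$ is at least $u^2|(j-k)b|^{2\gamma}/2-C$. Therefore
\[
\E\Big|b\sum_je^{iu\bar X(jb)+i\eta_j}\Big|^2\le C(b+|u|^{-1/\gamma}).
\]
Similarly, the second transform has mean square at most $C|u|^{-1/\gamma}$. The range $|u|>A$ thus contributes at most $C(b^{1-\gamma}+A^{1-1/\gamma})$ to the squared norm. Plancherel's theorem finishes the proof.
\end{proof}

Let $\E'$ denote expectation given $(a,W)$. We first show that $\E'\Xi$ is small when $K$ is large. Build the second model of Lemma \ref{l3} from the same $(a,W)$ and independent copies of $H$ and the $Z_j$. Then $\|\E'\Xi\|^2=\Q[\Xi\,\Xi^\dagger]$, and
\[
\E\big(\bar X(bs)-\bar X^\dagger(bt)\big)^2=b^{2\gamma}\phi_K(s-t),\qquad \phi_K(t)=2\rho_K(0)+\E W(t)^2.
\]
We have $\phi_K(t)=K^{2\gamma}\phi_1(t/K)$, where $\phi_1$ is smooth, positive, and equal to $|t|^{2\gamma}$ for $|t|\ge1$. Use (\ref{var}) and $\tau^2=v_\gamma b^{2\gamma}$. The three variances between the models are exactly $A_0$, $A_1$ and $A_2$ with $\phi=\phi_K$, for every $k$. Lemma \ref{l4} applies with $s=\max\{K,|k|\}$. Lemma \ref{l3} and (\ref{cgamma}) now give
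\begin{equation}\label{cmean}
\frac{\|\E'\Xi\|^2}{r^2}\to z_K:=\sum_{k\in\mathbb Z}\EU[\Psi(A_2)-2\Psi(A_1)+\Psi(A_0)]=O(K^{3\gamma-3}).
\end{equation}

Given $(a,W)$, the $\xi_j$ are $(K+2)$-dependent. By (\ref{local}), $\Q[|\xi_j|^p]\le Cb^{p+(p+1)\gamma}$ for $p=2,3$. Let $\Sigma^2$ be the conditional variance of $\Xi/r$. The sum of the conditional covariances of $\xi_j$ with its neighbours is $b^{2+2\gamma}$ times a fixed function of $x_j-H(j)$ and $W(j+\cdot)-W(j)$. Hence, up to end terms of $L_1(\Q)$ norm $O(b)$, the variable $\Sigma^2$ is a sum of the form in Lemma \ref{l5}, with an integrable $\Phi$. Thus $\Sigma^2-c'L\to0$ in $L_1(\Q)$ for a constant $c'\ge0$. Integrating and using (\ref{lt}), (\ref{cgamma}) and (\ref{cmean}), we find that $c'=c_\gamma-z_K$.

We now use the Lyapunov bound for centred $m$-dependent variables $y_j$ whose sum has variance $v$ and characteristic function $\varphi$:
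\[
|\varphi(u)-e^{-u^2v/2}|\le C_m|u|^3\sum_j\E|y_j|^3.
\]
It follows by the method of Tikhomirov (1980): expanding in the neighbours of each $j$, and then in their neighbours, gives $|\varphi'(u)+uv\varphi(u)|\le C_mu^2\sum_j\E|y_j|^3$. In our case $\sum_j\Q[|\xi_j/r|^3]=O(b^{(1-\gamma)/2})$. Therefore
\begin{equation}\label{ccf}
\E'e^{iu(\Xi-\E'\Xi)/r}-e^{-u^2(c_\gamma-z_K)L/2}\to0\quad\text{in }L_1(\Q).
\end{equation}

Let $f(X)$ be a compactly supported Lipschitz function of finitely many values of $X$. Deleting $H$ from $X$ changes it by $O(b^\gamma)$ in $L_1(\Q)$ and makes it a function of $(a,W)$. From (\ref{cmean}) and (\ref{ccf}) we obtain
\[
\limsup_{n\to\infty}\Big|\Q\Big[f(X)\big(e^{iu\Xi/r}-e^{-u^2c_\gamma L/2}\big)\Big]\Big|\le|u|\,\|f(X)\|\sqrt{z_K}+u^2z_K\sup|f|.
\]
The left-hand side does not depend on $K$, so it is zero. By density, this extends to every $f\in L_1(\Q)$, including the density in (R) multiplied by any bounded function of $X$. Hence $\Xi/r$ converges to $\sqrt{c_\gamma L}\,Z$ jointly with $h$, and (\ref{reduce}) gives the stated limit.

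If $c_\gamma$ were zero, we would have $\Ih-\I=o_\PP(r_n)$ for $X=\zeta+B$ and normal errors, contradicting Theorem \ref{t2}. Theorem \ref{t3} is proved. \qed

\subsection{Proof of Theorem \ref{t4}}

We first show that
\begin{equation}\label{pilot}
\widehat\gamma-\gamma=O_\PP(M_*^{-1/2}),\qquad \widetilde M/M_*-1=O_\PP(M_*^{-1/2}).
\end{equation}
For this we may take $X=\zeta+B$ with a standard normal $\zeta$. The fourth-moment assumption gives $\widehat\sigma^2=\sigma^2+O_\PP(n^{-1/2})$.

With $m$ groups, $D_{j+2}-2D_{j+1}+D_j$ is a centred stationary Gaussian sequence with variance
\[
\bar\Gamma(m)=q_\gamma m^{-2\gamma}+20\sigma^2m^3/n.
\]
Here $q_\gamma>0$, being the variance of a non-trivial linear functional of $B$. The correlation at lag $k$ is $O(|k|^{2\gamma-4})$ uniformly in $m$ and $n$. Indeed, the noise has finite range, and the covariance of the remaining part is proportional to a fourth difference of $\bar\phi$. The empirical mean square of the sequence thus has relative standard deviation $O(m^{-1/2})$.

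Let $\Gamma_0(m)$ be the first term in the definition of $\Gamma(m)$. By (\ref{couple}), passing from $D_j$ to $m\Delta_j$ changes the root mean square by $O(m^{-1/2}m^3/n)$ in expectation. Hence
\[
\E\Big|\sqrt{\Gamma_0(m)/\bar\Gamma(m)}-1\Big|\le Cm^{-1/2},\qquad 4\le m\le n^{1/3}.
\]
The sum of these bounds over the powers of two in Step 2 tends to zero. Uniformly over them,
\[
\frac{n\Gamma(m)}{\widehat\sigma^2m^3}=\Big(\frac{2q_\gamma}{v_\gamma}(M_*/m)^{3+2\gamma}+20\Big)(1+o_\PP(1))-20.
\]
So $M_*/C\le m_0\le CM_*$ with probability tending to one. This range contains a bounded number of powers of two. Consequently, $\Gamma(m)=q_\gamma m^{-2\gamma}(1+O_\PP(M_*^{-1/2}))$ for $m=m_0$ and $m=m_0/2$. With the exact values inserted, Step 3 returns $\gamma$ and $M_*$. Since $v_\gamma$ and $q_\gamma$ are smooth and positive, (\ref{pilot}) follows.

By (\ref{pilot}), $\widetilde M^{1/2}-M_*^{1/2}=O_\PP(1)=o_\PP(\ell)$. With probability tending to one, therefore,
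\[
\widehat M=M:=\big(\ell\lfloor M_*^{1/2}/\ell+U\rfloor\big)^2=M_*+O(\ell M_*^{1/2}).
\]
This $M$ is independent of $h$ and the errors. Theorem \ref{t3}, applied conditionally on $U$, proves the first claim.

Now define the $D_j$ with $\tau_*$ in place of $\tau$. By (\ref{couple}),
\begin{equation}\label{unif}
\max_j|M\Delta_j-D_j|=O_\PP\big(\tau^2+|\tau-\tau_*|\sqrt{\log M}\big)=o_\PP(\tau_*).
\end{equation}
Since $b^{-\gamma}D_j-x_j$ is a function of $\omega_j$, Lemma \ref{l5} gives $\#\{j:|D_j|\le y\tau_*\}/(M\tau_*)\to2yL$ in probability for each $y>0$. Taking $y$ on either side of $1$, we get $\widehat K/(M\tau_*)\to2L$. Thus
\[
\widehat\sigma^2\widehat KM/n=b\tau_*^3(L+o_\PP(1))=v_\gamma^{3/2}r^2(L+o_\PP(1)).
\]
The continuity of $c_\gamma$, Lemma \ref{l2} and the joint convergence with $h$ prove the second claim.

On $\mathcal N^c$ we have $\min|X|>0$ almost surely. By (\ref{unif}) and the bound $|D_j-X(jb)|\le R_j$, we also have $\max_j|M\Delta_j-X(jb)|\to0$ in probability. Outside an event of vanishing probability, all increments then have the sign of $X$, and $\Ih=\I$. Theorem \ref{t4} is proved. \qed

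\section{Summary and concluding notes}\label{s7}

Chen et al.\ (2018) chose the number of groups so that the bounds on the deterministic and random errors are of the same order. We have shown that, for rough random functions, the errors themselves are opposite multiples of one local time. Making them cancel turns the grouped estimator, with two end weights, into a rate-optimal one. The required number of groups can be found from the data, and the standard error is obtained by counting small increments.

Our optimality result concerns the rate, and we do not claim that $c_\gamma$ is the smallest possible variance constant. The theorems are asymptotic and refer to functions satisfying (R). For fixed functions, including smooth ones, we offer only Proposition \ref{p1}. When the roughness $\kappa$ varies over time, the formula for $\beta$ suggests groups of unequal sizes, which we leave for future work.

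\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Altmeyer, R. (2021). Approximation of occupation time functionals. \emph{Bernoulli}, 27.
\item Chen, L., Davydov, Y., Gribkova, N. and Zitikis, R. (2018). Estimating the index of increase via balancing deterministic and random data. \emph{Mathematical Methods of Statistics}, 27. arXiv:1712.09661.
\item Davydov, Y. and Zitikis, R. (2017). Quantifying non-monotonicity of functions and the lack of positivity in signed measures. \emph{Modern Stochastics: Theory and Applications}, 4.
\item Geman, D. and Horowitz, J. (1980). Occupation densities. \emph{Annals of Probability}, 8.
\item Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. \emph{Annals of Statistics}, 35.
\item Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 38.
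\item Gribkova, N. and Zitikis, R. (2018). Assessing transfer functions in control systems. arXiv:1805.10633.
\item Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields}, 177.
\item Hu, Y., Nualart, D. and Xu, F. (2014). Central limit theorem for an additive functional of the fractional Brownian motion. \emph{Annals of Probability}, 42.
\item Jacod, J. and Rosenbaum, M. (2015). Estimation of volatility functionals: the case of a $\sqrt n$ window. In \emph{Large Deviations and Asymptotic Methods in Finance}. Springer. arXiv:1212.1997.
\item Jaramillo, A., Nourdin, I., Nualart, D. and Peccati, G. (2023). Limit theorems for additive functionals of the fractional Brownian motion. \emph{Annals of Probability}, 51.
\item Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. \emph{Annals of Probability}, 32.
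\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.
\item Louis, T.A. (1984). Estimating a population of parameter values using Bayes and empirical Bayes methods. \emph{Journal of the American Statistical Association}, 79.
\item Mammen, E. and Tsybakov, A.B. (1999). Smooth discrimination analysis. \emph{Annals of Statistics}, 27.
\item Ngo, H.-L. and Ogawa, S. (2011). On the discrete approximation of occupation time of diffusion processes. \emph{Electronic Journal of Statistics}, 5.
\item Noonan, M.J., Fleming, C.H., et al. (2019). Scale-insensitive estimation of speed and distance traveled from animal tracking data. \emph{Movement Ecology}, 7, Article 35.
\item Podolskij, M. and Rosenbaum, M. (2017). Asymptotic behavior of local times related statistics for fractional Brownian motion. arXiv:1710.08208.
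\item Ranacher, P., Brunauer, R., Trutschnig, W., Van der Spek, S. and Reich, S. (2016). Why GPS makes distances bigger than they are. \emph{International Journal of Geographical Information Science}, 30.
\item Rogozin, B.A. (1961). On the increase of dispersion of sums of independent random variables. \emph{Theory of Probability and Its Applications}, 6.
\item Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications}, 25.
\item Wahba, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. \emph{Journal of the Royal Statistical Society, Series B}, 40.
\end{list}

\end{document}
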